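\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ms}{\mathsf e}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\En}{\mathcal E}

\begin{document}
\title{Honest and efficient confidence caps\\ for high-dimensional spherical location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider confidence zones for the axis of a rotationally symmetric distribution on the unit sphere of $\R^p$, the angular distribution being unspecified. We construct a spherical cap whose coverage is guaranteed for every sample size $n$, every dimension and every such distribution. As $n$ and $p$ diverge, its radius matches, constant included, the error of the best point estimator that knows the angular distribution, up to a vanishing fraction of the sample. We identify this error as the minimizer of a one-dimensional entropy functional. Efficiency requires no smoothness or monotonicity, and $n$ may be much smaller or much larger than $p$. For bounded angular densities and polynomial sample sizes, it holds down to angles $p^{-1+c}$ for any $c>0$, and we prove that the exponent $-1$ cannot be improved. The radius is computed from a Watson statistic with data-driven weights. The results also apply to the direction of a covariance spike.
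\end{abstract}

\section{Introduction}

The standard semiparametric model for data on the sphere $\mathcal S^{p-1}\subset\R^p$ assumes invariance under the orthogonal maps that fix a location $\theta$, and leaves the distribution $F$ of $\theta\T X$ unspecified. Ley, Paindaveine and Verdebout \cite{LPV} showed that the standardized Watson statistic for $\mathcal H_0:\theta=\theta_0$ is asymptotically normal under the null for virtually any $F$, however $p$ grows with $n$. Paindaveine and Verdebout \cite{PV20} obtained the local powers of this test and settled its optimality in the Fisher--von Mises--Langevin (FvML) submodel. These results concern one prescribed value of $\theta$. They also rest on the sample mean, whose expectation vanishes whenever $F$ is symmetric, as it is in spiked covariance models. They leave open how precisely $\theta$ can be located under a general $F$, and whether this precision can be reached, and certified, without knowing $F$.

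For fixed $p$, optimal rank-based estimators are given in \cite{LSTV}, and Watson confidence zones under weak signals are studied in \cite{PV17}. Dimension-dependent rates for specified radial models appear in \cite{Chen}. For a known axially symmetric perturbation of the Gaussian law, with $n$ proportional to $p$, the optimal error was predicted by the non-rigorous replica method \cite{WN,RV,BG}. The closest rigorous result is that of Barbier et al.\ \cite{BKMMZ}, who proved the corresponding prediction for generalized linear models with independent design entries, a fixed known likelihood and a fixed ratio $n/p$. None of these works provides confidence zones of optimal size under an unknown $F$ in high dimensions. In other nonparametric problems, uniform coverage (\emph{honesty}) is known to limit adaptation \cite{Li,RvdV}.

In this paper, we show that honesty, adaptation and exact efficiency are compatible for spherical location. We first determine the smallest angle achievable when $F$ is known. One formula covers smooth and discontinuous densities, $n\ll p$ as well as $n\gg p$, and angles that tend to zero as well as angles that do not. We then build a cap that is valid under \emph{every} rotationally symmetric law and whose radius attains this angle. This is possible because rotational symmetry makes the error of any estimator observable: its tangent is the ratio of two moments, one of which is estimated by a weighted version of the statistic of \cite{LPV}. Finally, we show that adaptation breaks down at angles of order $1/p$. These are statistical results; our construction of the centre of the cap takes exponential time.

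Section~\ref{s2} introduces the model and states the efficiency bound. Section~\ref{s3} turns the Watson statistic into a finite-sample bound on an angle. Section~\ref{s4} contains the main theorem and its converse, and Section~\ref{s5} treats spiked models. The more technical proofs are in the Appendix.

\section{Rotational symmetry and the efficiency bound}\label{s2}

Let $\sigma$ be the uniform law on $\mathcal S^{p-1}$, $p\ge3$. We call $f\ge0$ an \emph{angular density} if $P_{\theta,f}(dx)=f(\theta\T x)\sigma(dx)$ is a probability measure. We identify $f$ with $x\mapsto f(\theta\T x)$ and put $\Ent f=\int f\log f\,d\sigma$. When $f$ is unspecified, the sign of $\theta$ is not identified, so errors are measured by the squared sine
$$s(w,\theta)=1-(w\T\theta)^2 .$$
A \emph{cap} with centre $w$ and size $\tau$ is the antipodally symmetric set $\{\theta:s(w,\theta)\le\tau\}$.

Let $K_\gamma$ be the Markov operator that moves a point by the angle $\gamma$ in a uniformly chosen direction. These operators commute with each other and with rotations. If $X\sim P_{\theta,f}$ and $w$ is at angle $\gamma$ from $\theta$, then the latitude $w\T X$ has angular density $f_\gamma:=K_\gamma f$. The entropy lost by projecting on $w$ rather than on $\theta$ is
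$$D(\sin^2\gamma):=\Ent f-\Ent f_\gamma=\KL(P_{\theta,f}\|P_{w,f_\gamma}),$$
a continuous function when $f$ is bounded. For $\nu\geq0$ and $0<\tau\le1$, define
\begin{equation}\label{Phi}
\Phi_\nu(\tau)=\nu D(\tau)+R(\tau),\qquad R(\tau)=\frac p2(\tau-1-\log\tau).
\end{equation}
Let $\Phi^*_\nu$ be the minimum of $\Phi_\nu$ and $\tau_\nu$ any minimizer. Both $p$ and $f$ depend on $n\to\infty$.

\medskip\noindent{\bf Assumption A.} (i) $f\le e^B$, where $B\ge\log n$ and $\eps:=B/p\to0$. (ii) $\Phi_n^*\le p\,\eps^{-o(1)}$.
\medskip

Condition (i) prevents a single observation from carrying information of order $p$. It allows FvML and Purkayastha laws with any concentration $\kappa=o(p)$, but excludes $\kappa\asymp p$. As for (ii), one always has $\Phi_n^*\le n\Ent f$. Lemma~\ref{reg} below also gives
\begin{equation}\label{fish}
\Phi_n^*\le Cp\log(2+n\mathcal J(f)/p^2),\qquad \mathcal J(f):=\int|\nabla f|^2/f\,d\sigma .
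\end{equation}
Thus (ii) holds if $B\le p^{1-c}$ and $n\mathcal J(f)\le\exp(p^{o(1)})$. It also holds for FvML laws with $\kappa\asymp p/\sqrt n$, however slowly $n$ grows, and for the step densities in Theorem~\ref{limit}.

Throughout, $C$ and $c$ are positive universal constants, and $\eta$ is a deterministic quantity that is $O(\eps^c)$; all three may change from line to line. Note that $\eta\,\eps^{-o(1)}$ is again of this type, and that $\eps\ge1/p$. We fix a small constant $c_0>0$ and put
$$\delta=\eps^{c_0},\qquad\zeta=\delta^{20},\qquad n_+=(1+\delta)n,\qquad n_-=\lceil(1-\delta)n\rceil .$$
Any $c_0\le10^{-3}$ such that the finitely many $\eta$'s below are $o(\zeta^3)$ will do. We write ``w.h.p.'' for ``with probability tending to one''.

\begin{theorem}\label{bound}
Let Assumption A hold, let $\theta\sim\sigma$ and, given $\theta$, let $X_1,\dots,X_n$ be a random sample from $P_{\theta,f}$. Then the mutual information between $\theta$ and the sample is $\Phi_n^*+o(p)$. Every estimator $\hat\theta$, possibly randomized and depending on $f$, satisfies
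$$s(\hat\theta,\theta)\ge(1-4\delta)\,\tau_{n_+}\quad\text{w.h.p.}$$
\end{theorem}

Hence any cap containing a level $1-\alpha$ confidence zone has at least this size with probability $1-\alpha-o(1)$ or more, even if the zone is valid for this $f$ only.

The proof uses the heat semigroup $H_t=e^{t\Delta}$ of the sphere. Put $\varsigma(t)=1-e^{-2(p-2)t}$. As the Ricci curvature is $p-2$, the following facts hold \cite[Chapters 4--5]{BGL}. The function $e^{2(p-2)t}\mathcal J(H_tf)$ is nonincreasing. Under the kernel of $H_t$, 1-Lipschitz functions are sub-Gaussian with variance factor $\varsigma(t)/(p-2)$. Finally,
\begin{equation}\label{heat}
|\nabla H_t\phi|^2\le H_t|\nabla\phi|^2,\qquad 2t|\nabla H_t\phi|^2\le H_t\phi^2,\qquad t|\nabla\log H_tg|^2\le\log\frac{\sup g}{\inf g}.
\end{equation}
Define $\bar D$ on $[0,1]$ by $\bar D(\varsigma(t))=\Ent f-\Ent H_tf$. Its derivative is $e^{2(p-2)t}\mathcal J(H_tf)/(2p-4)$, so $\bar D$ is nondecreasing and concave. In particular, $\bar D(\lambda\tau)\le\lambda\bar D(\tau)$ for $\lambda\ge1$. Write $x\approx y$ if $|x-y|\le\eta(y+1/n)$.

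\begin{lemma}\label{reg}
Under Assumption A(i), the following hold uniformly in all parameters.

(a) $D(\tau)\approx\bar D(\tau)$.

(b) Let $\tau=\sin^2a$, and let $(Q,\tau')$ be $(H_t,\varsigma(t))$ or $(K_\beta,\sin^2\beta)$. Then $\Ent f-\Ent Qf_a\approx\bar D(\tau+\tau'-\tau\tau')$.

(c) For each $a\in(0,\pi/2]$, there is an angular density $g$ such that $\KL(f_\gamma\|g)\le\eta D(\sin^2a)$ whenever $|\gamma-a|\le\eps^{1/4}a$.
\end{lemma}

We next enlarge the experiment. Let $\theta\sim\sigma$, and let $Y_r-r\theta$, $r\ge0$, be an independent standard Brownian motion in $\R^p$. Let $\G_{k,r}$ be generated by $X_1,\dots,X_k$ and $(Y_u)_{u\le r}$. Given $\G_{k,r}$, denote the posterior mean by $\mu_{k,r}$, and the log posterior density at $\theta$, relative to $\sigma$, by $\imath(k,r)$. Put
$$I(k,r)=\E\,\imath(k,r),\qquad \ms(k,r)=\E|\theta-\mu_{k,r}|^2 .$$
Then $I$ is a mutual information, concave in $k$. The function $\ms$ is continuous in $r$ and nonincreasing in both arguments, and $\partial_rI=\ms/2$; see \cite{GSV}.

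\begin{proposition}\label{info}
Let Assumption A hold and $n\ge\eps^{-1/2}$. Let $n/2\le\nu\le2n$, $k\le\nu$ and $\log(1+r/p)\le\eps^{-o(1)}$.

(a) If $\Phi_n(\tau)\le p\,\eps^{-o(1)}$, then $I(k,r)\le\Phi_k(\tau)+r\tau/2+\eta p$.

(b) With $x=k/\nu$, we have $I(k,r)\ge V(x,r)-\eta p$, where
$$V(x,r):=x\Phi_\nu^*+\inf_{0<t\le1}\{(1-x)R(t)+rt/2\}.$$
\end{proposition}

For $x<1$ and $p_x=(1-x)p$, this infimum equals $\frac{p_x}2\log(1+r/p_x)$ and is attained at $t(x,r):=p_x/(p_x+r)$.

\begin{lemma}\label{conc}
Let Assumption A hold, $n\ge\eps^{-1/2}$, $k\le2n$ and $r\ge0$.

(a) ${\rm Var}\,\imath(k,r)\le\eps^{1-o(1)}p^2$. Moreover, if $w$ is at angle $\gamma$ from $\theta$ and $X\sim P_{\theta,f}$, the second moment of $\log[f(\theta\T X)/f_\gamma(w\T X)]$ is at most $C(BD(\sin^2\gamma)+1/n)$.

(b) Suppose that $\rho\ge\eps^{1/8}$, $u\tau\ge\eps^{1/8}p/2$ and $I(k,r+u)-I(k,r)\ge(1-\rho)u\tau/2$. Then, for large $n$, every randomized estimator $\hat\mu\in\R^p$ based on $\G_{k,r}$ satisfies
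$$\P\big[|\theta-\hat\mu|^2\le(1-3\rho)\tau\big]\le\eps^{1/4}.$$
If also $\ms(k,r)\le(1+\rho)\tau$, then $\E\big||\theta-\mu_{k,r}|^2/\tau-1\big|\le C\rho$.
\end{lemma}

We often use the entropy inequality $\KL(P\|Q)\ge\E_P\Xi-\log\E_Qe^\Xi$. If $w$ is independent of $\theta\sim\sigma$, then $s(w,\theta)$ is Beta$(\frac{p-1}2,\frac12)$, so $\E s^{-(p-2)/2}\le p$. Any unit vector $w$ based on $\G_{k,r}$ therefore satisfies
\begin{equation}\label{rd}
I(k,r)\ge\frac{p-2}2\,\E\log\frac1{s(w,\theta)}-\log p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{bound}]
If $n<\eps^{-1/2}$, both $I(n,0)$ and $\Phi^*_n$ are at most $nB\le\sqrt\eps\,p$, and (\ref{rd}) gives the result. Otherwise, the first claim is Proposition~\ref{info} with $k=\nu=n$ and $r=0$.

For the second claim, take $\nu=n_+$, $x=n/\nu$ and $\tau=(1-\delta)\tau_\nu$. Choose $u$ with $t(x,u)=\tau$, so that $u\tau=p_x(1-\tau)\ge\delta^2p/2$. Since $R$ is decreasing,
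$$I(n,u)\ge x\Phi_\nu(\tau_\nu)+(1-x)R(\tau_\nu)+\frac{u\tau}2-\eta p=\Phi_n(\tau_\nu)+\frac{u\tau}2-\eta p\ge I(n,0)+\frac{u\tau}2-\eta p .$$
So Lemma~\ref{conc}(b) applies with $\rho=\delta$. Put $s_0=(1-4\delta)\tau_\nu\le(1-3\delta)\tau$. If $s(\hat\theta,\theta)\le s_0$, one of the two estimators $\pm\sqrt{1-s_0}\,\hat\theta$ has squared error at most $s_0$. This has probability at most $2\eps^{1/4}$.
\end{proof}

\section{A weighted Watson statistic}\label{s3}

Let $X_1,\dots,X_m$, $m\ge2$, be a random sample from an \emph{arbitrary} law that is rotationally symmetric about $\theta$. Fix a unit vector $w$, at unknown angle $\gamma$ from $\theta$, and a $C^1$ function $h$ on $[-1,1]$. With $y_i=w\T X_i$ and $\Pi={\rm I}_p-ww\T$, put
$$V_i=h(y_i)\Pi X_i,\qquad M_i=h'(y_i)\Pi X_iX_i\T\Pi-y_ih(y_i)\Pi,\qquad W=\frac1{m(m-1)}\sum_{i\ne j}V_i\T V_j .$$
For $h=1$, $W$ is the numerator of the statistic in \cite{LPV}, up to a constant factor. Let $q(y)=(p|yh(y)|+|h'(y)|)^2$. Denote sample means by bars and the Frobenius norm by $\|\cdot\|$. For $0<a<1$, define
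$$A_1=\frac1{a(m-1)}\Big(2\|\overline{VV\T}\|+\frac{4\sup h^2}{am}\Big),\qquad A_2=\frac1{am}\Big(2\,\overline{q(y)}+\frac{4\sup q}{am}\Big),$$
$$T(w,h,a)=\frac{(p-2)\big(\sqrt{W_+}+3\sqrt{A_1}\big)}{\big(|\tr\bar M|-\|\bar M\|-\sqrt{A_2}\big)_+},$$
with $T=\infty$ if the denominator vanishes.

\begin{proposition}\label{cert}
$\P[\,|\tan\gamma|\le T(w,h,a)\,]\ge1-4a$.
\end{proposition}

\begin{proof}
We may assume that $\theta=w\cos\gamma+v\sin\gamma$, with $\sin\gamma>0$ and $v\perp w$. Put $\mu=\E V_1$, $M=\E M_1$ and $\Sigma=\E V_1V_1\T$. If $\psi'=h$, the function $z\mapsto\E\psi(z\T X_1)$ on the sphere has gradient $\mu$ and Hessian $M$ at $w$. By rotational symmetry, it has the form $\Psi(\theta\T z)$. Therefore $\mu=\Psi'(\cos\gamma)\sin\gamma\,v$, and $u\T Mu=-\Psi'(\cos\gamma)\cos\gamma$ for every unit vector $u$ orthogonal to $w$ and $v$. This gives the exact identity
\begin{equation}\label{id}
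\sin\gamma\,|\tr M-v\T Mv|=(p-2)\,|\cos\gamma|\,|\mu| .
\end{equation}

If $Z_1,\dots,Z_m$ are i.i.d.\ in $[0,z]$, Chebyshev's inequality gives $\E Z_1\le2\bar Z+4z/(am)$ with probability at least $1-a$. Apply this to $V_i\T\Sigma V_i/\|\Sigma\|$ (if $\Sigma\neq0$) and to $q(y_i)$. With probability at least $1-2a$, we get $A_0:=\|\Sigma\|/(a(m-1))\le A_1$ and $\E q(y_1)/(am)\le A_2$. Next, $\E W=|\mu|^2$ and
\begin{equation}\label{varW}
{\rm Var}\,W\le\frac4m|\mu|^2\|\Sigma\|+\frac{2\|\Sigma\|^2}{m(m-1)} .
\end{equation}
So, with probability at least $1-a$, $|\mu|^2\le W+2|\mu|\sqrt{A_0}+2A_0$, which implies $|\mu|\le\sqrt{W_+}+3\sqrt{A_0}$. Finally, $(\tr M_i-v\T M_iv)^2\le q(y_i)$. Hence, with probability at least $1-a$,
$$|\tr M-v\T Mv|\ge|\tr\bar M|-\|\bar M\|-\sqrt{\E q(y_1)/(am)} .$$
Inserting these bounds in (\ref{id}) gives the result.
\end{proof}

Estimating the loss on held-out data is a known route to confidence sets \cite{RvdV}, and Stein-type identities give observable correlations for convex M-estimators in Gaussian single-index models \cite{Bel}. What matters here is that (\ref{id}) holds for every $F$ and every $w$.

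\section{An efficient high-dimensional confidence cap}\label{s4}

The construction uses the smoothing angle $\beta\le\pi/2$ defined by
\begin{equation}\label{beta}
\sin\beta=\frac{\sqrt B\log^3(np)}{\zeta p}
\end{equation}
and the following dictionary of densities.

\begin{lemma}\label{dict}
Let Assumption A(i) hold and $\beta\le\pi/6$. For large $n$, there is a set $\N$ of at most $e^{\zeta p}$ angular densities, with values in $[n^{-2},e^B]$, such that $K_\gamma K_\beta f$ is within $L^1$ distance $3n^{-2}$ of $\N$ for all $\gamma$ and all angular densities $f\le e^B$. For a single given $f$, such a set exists for every $\beta\le\pi/6$ with $\log(1/\sin\beta)\le\zeta p/2$.
\end{lemma}

First move each observation independently by $K_\beta$. This preserves rotational symmetry about $\theta$. Split the result into a training sample of size $n_-$ and three blocks of size $m=\lfloor(n-n_-)/3\rfloor$, and proceed as follows.

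\begin{enumerate}
\item \emph{Candidates.} For each $g\in\N$, compute the posterior of $\theta$ from the training sample, in the model $P_{\theta,g}$ with prior $\sigma$. For each size $(1-\zeta)^j\ge\sin^2\beta$, $j\ge0$, choose $\lceil e^{\zeta p}\rceil$ caps of that size whose union has maximal posterior probability. Make this choice equivariant by applying a Haar orthogonal matrix to the data and its inverse to the centres. Replace each centre $w$ by the direction of $w+p^{-1/2}\sin\beta\,Z$, with $Z$ standard normal. These points are the candidates.
\item \emph{Centre.} On the first block, let $\hat\theta$ be the candidate that maximizes
$$G(w)=\frac1{|\N|}\sum_{g\in\N}\prod_i g(w\T X_i).$$
\item \emph{Weights.} Put the uniform prior on $\N$. Let $\hat g$ be the average, over $i=0,\dots,m-1$, of the posterior mean of $g$ given the first $i$ latitudes $\hat\theta\T X$ of the second block. For $j=1,\dots,p$, let
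$$t_j=\frac{2^{-j}\log(1/\delta)}{p-2},\qquad\psi_j=\int_{\delta t_j}^{t_j}H_u\log H_u\hat g\,du,\qquad h_j(y)=\chi(y)\psi_j'(y).$$
Here $\chi$ is smooth with values in $[0,1]$, equals one for $|y|\le\eps^{1/4}$, vanishes for $|y|\ge2\eps^{1/4}$, and satisfies $|\chi'|\le2\eps^{-1/4}$.
\item \emph{Size.} On the third block, compute $\hat T=\min_jT(\hat\theta,h_j,\alpha/(8j^2))$, and put $\hat\tau=\hat T^2/(1+\hat T^2)\in[0,1]$.
\end{enumerate}
If $n,p,B$ are such that some step is undefined, put $\hat\tau=1$. The procedure depends on $n,p,B,c_0$ and $\alpha$ only. We can now state our main result.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$.

(i) For all $n$, $p$, $B$ and every law that is rotationally symmetric about $\theta$,
$$\P[s(\hat\theta,\theta)\le\hat\tau]\ge1-\alpha .$$

(ii) Let Assumption A hold, together with
\begin{equation}\label{res}
\sqrt{\tau_{n_-}}\ge\eps^{-40c_0}\,\frac{\sqrt B\log^3(np)}p .
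\end{equation}
Then, under $P_{\theta,f}$ and uniformly in $\theta$, both $\hat\tau$ and $s(\hat\theta,\theta)$ are at most $(1+o_{\rm P}(1))\,\tau_{n_-}$.

(iii) If $\beta$ and $\N$ may depend on $f$, then (ii) holds without (\ref{res}).
\end{theorem}

Theorems~\ref{bound} and~\ref{main} differ only by a fraction $O(\delta)\to0$ of the sample. This allows for the jumps of $\nu\mapsto\tau_\nu$ that occur when $\Phi_\nu$ has two global minima. Whenever $\tau_{n_-}/\tau_{n_+}\to1$, the minimizer $\tau_n$ of (\ref{Phi}) is thus both the optimal error for known $f$ and, under (\ref{res}), the optimal size of a cap that is honest over the whole model. If $B=p^{o(1)}$, condition (\ref{res}) only asks that the optimal angle exceed $p^{-1+40c_0+o(1)}$, where $c_0$ is arbitrarily small.

Part (i) follows from Proposition~\ref{cert}, applied conditionally on Steps 1--3, because $\sum_j4\alpha/(8j^2)\le\alpha$. For (iii), take $\sin\beta=\zeta\sqrt{\tau_{n_-}}$ and the second dictionary of Lemma~\ref{dict}. In both (ii) and (iii), we then have $\sin\beta\le\zeta\sqrt\tau$, where from now on $k=n_-$ and $\tau=\tau_k$. If $n<\eps^{-1/2}$, then $R(\tau)\le nB=o(p)$ and $\tau\to1$. There is nothing to prove when $\tau\to1$, so we assume that $n\ge\eps^{-1/2}$ and $\tau\le1-\delta^{1/4}$. By equivariance, we may take $\theta\sim\sigma$.

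For the smoothed density $K_\beta f$, the entropy loss at angle $a$ is $[\Ent f-\Ent K_\beta f_a]-D(\sin^2\beta)$. The bracket is always at least $D(\sin^2a)$. For $\sin^2a=\tau$, it is at most $(1+2\zeta^2)D(\tau)+\eta/n$, by Lemma~\ref{reg}. Until the end of the proof, we therefore let $f$, $D$ and $\Phi$ refer to $K_\beta f$, while keeping the same $\tau$. Assumption A still holds, and
\begin{equation}\label{near}
\Phi_k(\tau)\le\Phi_k^*+\zeta^{2-o(1)}p .
\end{equation}
We also record that, for $0<x\le1$,
\begin{equation}\label{Rgap}
R(\tau)-R(t)\ge\frac p2\Big(\log\frac t\tau-1+\frac\tau t\Big)\ge cx^2p\qquad\text{if }(1+x)\tau\le t\le1 .
\end{equation}
It remains to prove the following two propositions.

\begin{proposition}\label{centre}
W.h.p., $s(\hat\theta,\theta)\le(1+3\delta)\tau$.
\end{proposition}

\begin{proof}
\emph{Some candidate is good.} Let $u=\zeta p/(8\tau)$. Proposition~\ref{info} and (\ref{near}) give
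\begin{equation}\label{cheap}
I(k,r)-I(k,0)\le r\tau/2+\zeta^{3/2}p\qquad(r\le2u),
\end{equation}
so that $\ms(k,u)\le(1+16\sqrt\zeta)\tau$. Cut $[u,2u]$ into $\lceil1/\zeta\rceil$ equal intervals. On one of them, with left endpoint $r$, the function $\ms(k,\cdot)$ drops by at most $2\zeta\tau$. Then
$$|\theta-\mu_{k,r}|^2\le(1+\delta^5)\tau\quad\text{w.h.p.}$$
If $\ms(k,r)\le\sqrt\zeta\,\tau$, this is Markov's inequality. Otherwise, it follows from Lemma~\ref{conc}(b) on that interval, with $\rho=2\sqrt\zeta$ and $\ms(k,r)$ in place of $\tau$.

By (\ref{cheap}) and Lemma~\ref{conc}(a), $\imath(k,r)-\imath(k,0)\le\zeta p/2$ w.h.p. This difference is the log-density of the law of $Y_r$ given $(\theta,\G_{k,0})$ with respect to its law given $\G_{k,0}$. Simulate $Y_r$ from the latter law and compute the corresponding $\mu_{k,r}$. W.h.p., the conditional probability, given $(\theta,\G_{k,0})$, that the result has squared error at most $(1+\delta^5)\tau$ is at least $e^{-\zeta p/2}/2$. Among $\lceil e^{\zeta p}\rceil$ independent simulations, one therefore succeeds w.h.p.

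So some rule based on the training sample covers $\theta$ w.h.p.\ with $\lceil e^{\zeta p}\rceil$ caps of size $(1+\delta^5)\tau$. Take $g\in\N$ within $3n^{-2}$ of $f$. The sample laws under $f$ and $g$ are at total variation distance $o(1)$. Hence this rule succeeds under $g$; so does the optimal rule of Step 1 for $g$ and the next larger grid size; and the latter then succeeds under $f$. The final perturbation moves a given centre by $O_{\rm P}(\zeta\sqrt\tau)$. Thus the best candidate $w_0$ satisfies $s(w_0,\theta)\le(1+2\delta^5)\tau$ w.h.p.

Let $L=\prod_if(\theta\T X_i)$ on the first block. The latitude density $f_\gamma$ about $w_0$ is within $3n^{-2}$ of $\N$, so $G(w_0)\ge(2|\N|)^{-1}\prod_if_\gamma(w_0\T X_i)$ w.h.p. By Lemmas~\ref{reg}(a) and~\ref{conc}(a), $w_0$, and hence $\hat\theta$, belongs w.h.p.\ to
$$\mathcal A=\{w:\log(G(w)/L)\ge-mD(\tau)-\delta^4p\}.$$

\emph{No bad candidate is in $\mathcal A$.} Call $w$ bad if $s(w,\theta)>(1+3\delta)\tau$. Now define $r$ by $p/(p+r)=(1+\delta)\tau$, and let $A=\sqrt{(1-\delta)r}$. We have $r\ge\delta p$, and bad points satisfy $|\cot\angle(w,\theta)|\le(A-1)/\sqrt p$. Take independent standard normal vectors $Z_1,Z_2$ and a uniform variable $U$ on $[-1,1]$. Put
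$$Y=\sqrt{(1-\delta)/r}\;Y_r+\sqrt\delta\,Z_1,\qquad w^*=\text{the direction of }UY+\sqrt{1-U^2}\,Z_2 .$$
Given $\theta$, the variable $\cot\angle(w^*,\theta)$ is distributed as $(UA+N)/\chi_{p-1}$, with $U$, the standard normal $N$ and the chi variable independent. Restricting to $|N|\le1$ and $1\le\chi_{p-1}\le\sqrt p$ shows that its density is at least $c/A$ on the bad range. For a candidate, the density of the cotangent is at most $\sqrt p/\sin\beta$, thanks to the component of the perturbation along $\theta$. Both points have laws that are rotationally symmetric about $\theta$, and there are at most $e^{3\zeta p}$ candidates. Hence, given $\theta$ and the first block, the probability that $\mathcal A$ contains a bad candidate is at most $e^{4\zeta p}\pi^*$, where $\pi^*$ is the conditional probability that $w^*\in\mathcal A$. It suffices to show that $\pi^*<e^{-5\zeta p}$ w.h.p.

We use reverse hypercontractivity, in the spirit of \cite{LvHV}. Borell's inequality \cite{Bor} states that
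$$\E\big[\E[\varphi(Z)|Z']^{-\lambda}\big]\le1/\E[\varphi(Z)^\lambda]$$
for $\varphi\ge0$, $0<\lambda<1$, and standard normal vectors $Z,Z'$ with correlation $\varrho$ such that $\varrho^2\le(1-\lambda)/(1+\lambda)$. Fix $\theta$ and the block. Apply the inequality with $\lambda=\delta/2$ to the noises in $Y$ and $Y_r/\sqrt r$, and to $\varphi=\P[w^*\in\mathcal A\,|\,Y]\le1$. If $\pi^*\ge e^{-5\zeta p}$, then with probability at least $1/2$ over $Y_r$ we have $\P[w^*\in\mathcal A\,|\,Y_r]\ge e^{-11\zeta p/\delta}$. In that case, the average $\tilde G$ of $G(w^*)$ over $(Z_1,Z_2,U)$ satisfies
\begin{equation}\label{toobig}
\log(\tilde G/L)\ge-mD(\tau)-2\delta^4p .
\end{equation}

However, $\tilde G$ is a probability density for the block that depends on $Y_r$ only. By Markov's inequality, it is w.h.p.\ at most $p$ times the true conditional density of the block given $Y_r$, which is $Le^{-\imath(m,r)+\imath(0,r)}$. By Lemma~\ref{conc}(a), $\log(\tilde G/L)\le-I(m,r)+I(0,r)+\eta p$ w.h.p. Put $x=m/k\sim\delta/3$ and $t=t(x,r)\ge(1+\delta/2)\tau$. The Gaussian capacity bound gives $I(0,r)\le R(t)+rt/2$. Proposition~\ref{info}(b), (\ref{near}) and (\ref{Rgap}) then yield
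$$I(m,r)-I(0,r)\ge x(\Phi_k^*-R(t))-\eta p\ge mD(\tau)+c\delta^3p .$$
So (\ref{toobig}) has probability $o(1)$, and therefore so has the event $\pi^*\ge e^{-5\zeta p}$.
\end{proof}

\begin{proposition}\label{radius}
$\hat\tau\le(1+o_{\rm P}(1))\tau$.
\end{proposition}

\begin{proof}
Condition on $w=\hat\theta$, at angle $\gamma$ from $\theta$ with $\sin^2\gamma\le(1+3\delta)\tau$, and let $g=f_\gamma$. The progressive mixture bound \cite{YB} reads
$$\E\KL(g\|\hat g)\le\min_{g_0\in\N}\KL(g\|g_0)+\frac{\log|\N|}m\le\frac{CB}{n^2}+\frac{\zeta p}m .$$
We may therefore also condition on a $\hat g$ with $\KL(g\|\hat g)\le\delta p/n$.

Choose $j$ with $2^{-j}<\tau\le2^{1-j}$, and drop the index from $t_j,\psi_j,h_j$. Write $\lesssim$ for an inequality up to a factor $\eps^{-o(1)}$. Assumption A gives $j\lesssim1$ and $D(\tau)\lesssim p/n$. We have $t\lesssim\tau/p$ and $\varsigma(\delta t)\lesssim\delta\tau$. Since $\tau\le1-\delta^{1/4}$, we also have $\varsigma(t)\ge1-\delta^\tau\ge(1+\delta^{1/4})\tau$. Lemma~\ref{reg}, (\ref{near}) and (\ref{Rgap}) thus give
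$$\Ent H_{\delta t}g-\Ent H_tg\ge(1-\eta)D((1+\delta^{1/4})\tau)-(1+\delta^{1-o(1)})D(\tau)-\frac\eta n\ge\frac{c\sqrt\delta\,p}n .$$

Let $\phi_u=\log H_u\hat g$, $\En=\int_{\delta t}^tH_u|\nabla\phi_u|^2du$ and $b=-\int g\,\Delta\psi\,d\sigma$. Integration by parts gives $b=\int_{\delta t}^t\int\nabla H_ug\cdot\nabla\phi_u\,d\sigma\,du$. Expand the square in de Bruijn's identity
$$-\partial_u\KL(H_ug\|H_u\hat g)=\int H_ug\,|\nabla\log H_ug-\nabla\phi_u|^2d\sigma$$
and integrate over $u$. This yields $2b\ge\E\En(y_1)+\Ent H_{\delta t}g-\Ent H_tg-\KL(g\|\hat g)$. Consequently,
\begin{equation}\label{b}
\E\En(y_1)\le2b,\qquad mb\ge c\,\delta^{3/2}p .
\end{equation}

By (\ref{heat}), $\En\lesssim\eps p$ and $|\nabla\psi|^2\le t\En$. The generator $\mathcal L$ of the rotations of any plane commutes with $H_u$, and $|\mathcal L\phi|\le|\nabla\phi|$. So (\ref{heat}) also gives $|\mathcal L^2H_u\phi_u|^2\le H_u|\nabla\phi_u|^2/(2u)$. The second derivative of $\psi$ along any great circle is therefore $\lesssim\sqrt\En$ in absolute value. It follows that
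\begin{equation}\label{h}
h^2\lesssim\tau\En/p,\qquad (h')^2\lesssim\En,\qquad q\lesssim p\sqrt\eps\,\En .
\end{equation}
Since $f\le e^B$, every unit vector $z$ satisfies $\P[|z\T X_1|>\eps^{1/4}]\le2e^{B-p\sqrt\eps/2}\le(np)^{-10}$. Moreover, $\tr M_1=\Delta\psi(X_1)$ when $|y_1|\le\eps^{1/4}$. Hence $\tr M=-(1+o(1))b$.

\emph{The denominator of $T$.} With $S=\Pi X_1/|\Pi X_1|$,
$$v\T Mv=\frac{\tr M}{p-1}+\E\Big[h'(y_1)(1-y_1^2)\Big((v\T S)^2-\frac1{p-1}\Big)\Big].$$
Let $D_y$ be the divergence from uniformity of the law of $S$ given $y_1=y$, so that $\E D_{y_1}=D(\sin^2\gamma)\lesssim p/n$. By concentration on the sphere and the entropy inequality, the conditional mean of the last factor is at most $C\sqrt{D_y/p}$ in absolute value. By Cauchy--Schwarz, the expectation is then $\lesssim\sqrt{b/n}$, which is $o(b)$. On $w^\perp$, the matrix $M$ has eigenvector $v$ and is scalar on the complement of $v$. Thus $v\T Mv=o(b)$ and $\|M\|=o(b)$.

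Both $(\tr M_i)^2$ and $\|M_i\|^2$ are at most $q(y_i)$. By (\ref{b}) and (\ref{h}), $\E q(y_1)/m\le\E A_2\lesssim\sqrt\eps\,\delta^{-3}b^2$. The denominator is therefore $(1+o_{\rm P}(1))b$. Also, (\ref{id}) gives $(p-2)|\mu|=(1+o(1))\,b\,|\tan\gamma|$.

\emph{The numerator of $T$.} The matrix $\Sigma$ has the same structure as $M$, so
$$\|\Sigma\|\le\E[h^2(y_1)(v\T X_1)^2]+\frac{\E h^2(y_1)}{\sqrt{p-2}}\lesssim\sqrt\eps\,\frac{\tau b}p .$$
Further, $\E\|\overline{VV\T}-\Sigma\|^2\le\E h^4(y_1)/m\lesssim\eps\delta^{-3/2}(\tau b/p)^2$ and $\sup h^2/m\lesssim\eps\delta^{-3/2}\tau b/p$. Hence $\|\Sigma\|/m$ and $\E A_1$ are $o(\tau b^2/p^2)$. By (\ref{varW}), $\sqrt{W_+}\le|\mu|+o_{\rm P}(\sqrt\tau\,b/p)$.

Altogether, $\hat T\le(1+o_{\rm P}(1))|\tan\gamma|+o_{\rm P}(\sqrt\tau)$. The map $T\mapsto T/\sqrt{1+T^2}$ is increasing, concave and 1-Lipschitz, so $\sqrt{\hat\tau}\le(1+o_{\rm P}(1))\sin\gamma+o_{\rm P}(\sqrt\tau)$.
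\end{proof}

This proves Theorem~\ref{main}. The next result shows that the power of $p$ in (\ref{res}) is sharp. Just beyond it, the axis can be estimated consistently when $f$ is known, by Theorem~\ref{main}(iii), while not even a nonvanishing correlation with it can be guaranteed when $f$ is unknown.

\begin{theorem}\label{limit}
Fix $0<\xi<1/10$ and let $n=\lceil p^{1+\xi}\rceil$. There are families $\mathcal F_n$ of angular densities bounded by $2$, satisfying Assumption A with $B=\log n$, and such that
$$p^{-1-5\xi}\le\sqrt{\tau_\nu}\le p^{-1/4}\qquad(n/2\le\nu\le2n),$$
with the following property. For any estimators $\tilde\theta$, there are $f\in\mathcal F_n$ and $\theta$ such that $\tilde\theta\T\theta\to0$ in probability under $P_{\theta,f}$.
\end{theorem}

\begin{proof}
We use a random-sign mixture, as in \cite{IS}. Let $K=\lceil p^{1+3\xi}\rceil$, and cut $[-1,1]$ into $2K$ intervals of equal probability under the uniform latitude law. Let $\phi_l$ equal $1$ on interval $2l-1$, equal $-1$ on interval $2l$, and vanish elsewhere. Put $f=1+\sum_l\omega_l\phi_l$, with independent uniform signs $\omega_l$.

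Let $X\sim\sigma$ and let $w$ be at angle $\gamma$ from $\theta$. A full rotation in the plane of $w$ and $\theta$ makes a latitude cross a given level at most twice. Hence $\P[f(\theta\T X)\ne f(w\T X)]\le K\gamma$. Now $D(\sin^2\gamma)=\int f_\gamma\log(2/f_\gamma)\,d\sigma$ is at most twice the conditional entropy of $f(\theta\T X)$ given $w\T X$. For $\gamma=p/(nK\log p)$, Fano's inequality thus gives $nD(\sin^2\gamma)\le Cp$. It follows that $\Phi^*_\nu\le Cp\log p$ and $\sqrt{\tau_\nu}\ge c\gamma\ge p^{-1-5\xi}$.

By Laplace's formula, the eigenvalues of $K_a$ on functions of the latitude are $\E(\cos a+\mathrm iU\sin a)^l$, $l\ge0$, where $U$ is a coordinate of a uniform point of $\mathcal S^{p-2}$. Their squares sum to at most $\E[(1-U^2)^{-1}]/\sin^2a\le2/\sin^2a$. Therefore
$$\E_\omega\Ent f_a\le\E_\omega\|f_a-1\|_2^2\le\frac2{K\sin^2a}.$$
Let $\mathcal F_n$ consist of those $f$ with $D(p^{-1/2})\ge1/2$. Since $\Ent f=\log2$, this family has probability $1-o(1)$. On it, $D\ge1/3$ on $[p^{-1/2},1]$ by Lemma~\ref{reg}(a), whereas $D(\tau_\nu)\le Cp\log p/n\to0$. So $\tau_\nu\le p^{-1/2}$.

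Finally, under the uniform law, the mixture likelihood $\E_\omega\prod_if(\theta\T X_i)$ has second moment $\E(1+\omega\T\tilde\omega/K)^n\le e^{n^2/(2K)}$, where $\tilde\omega$ is an independent copy of $\omega$. By Cauchy--Schwarz, the probability that $|\tilde\theta\T\theta|\ge x$, averaged over $\omega$ and $\theta\sim\sigma$, is at most $\sqrt2\exp(n^2/(4K)-px^2/4)$. This tends to zero for $x=p^{-\xi/4}$, and still does after conditioning on $f\in\mathcal F_n$.
\end{proof}

\section{Spiked covariance models}\label{s5}

Let $Y=U\theta+VZ$, where $Z$ is standard normal in $\R^p$ and independent of the real variables $U$ and $V>0$. When it exists, the covariance matrix of $Y$ is spiked in the direction $\theta$. As observed in \cite{LPV} for the Gaussian case, $Y/|Y|$ is rotationally symmetric about $\theta$. Theorem~\ref{main}(i) thus gives a finite-sample confidence cap for the spike direction, whatever the law of $(U,V)$ and however weak the spike.

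The conclusions on estimators and caps in Theorems~\ref{bound} and~\ref{main} extend to any rotationally symmetric law at total variation distance $o(1/n)$ from one that satisfies their assumptions. This covers the centred Gaussian law with covariance ${\rm I}_p+\lambda\theta\theta\T$, for procedures based on the directions. There,
$$f(t)=(1+\lambda)^{-1/2}\Big(1-\frac{\lambda t^2}{1+\lambda}\Big)^{-p/2}.$$
Suppose that $0\le\lambda\le p^{1-c}$ and $\log n=p^{o(1)}$, and take $B=C(1+\lambda)\log n$. Normalizing $\min(f,e^{B-1})$ changes the law by $O(n^{-2})$. Since $|\nabla\log f|\le p\lambda$, the resulting density satisfies Assumption A, by (\ref{fish}).

As an informal check, not used in any proof, treat the latitudes as Gaussian. Then $2D(\tau)=\lambda\tau+\log(1-\lambda\tau/(1+\lambda))$, and $\tau_n=\min\{1,(1+\lambda)/(\lambda+n\lambda^2/p)\}$. This is the known error of the leading principal component \cite{Paul}, including its phase transition.

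\appendix
\section{Appendix: proofs of the lemmas and of Proposition~\ref{info}}

We start with a hypercontractive inequality for two nearly orthogonal coordinates of the sphere. It is what allows us to dispense with smoothness of $f$.

\begin{lemma}\label{hyp}
Let $S$ be uniform on $\mathcal S^{d-1}$, and let $v_1,v_2$ be unit vectors with $|v_1\T v_2|\le\rho$, where $d^{-1/2}\le\rho\le c$. With $q=1+C\sqrt\rho$, all angular densities $h_1,h_2$ on $\mathcal S^{d-1}$ satisfy
$$\E\big[(h_1(v_1\T S)h_2(v_2\T S))^{1/q}\big]\le1 .$$
In particular, if $h_2$ is the angular density of $v_2\T S$ under $P_{v_1,h_1}$, then $\Ent h_2\le(q-1)\Ent h_1$.
\end{lemma}

\begin{proof}
Let $\Gamma(x,y)$ be the density of $(v_1\T S,v_2\T S)$ with respect to the product of its marginals. It is symmetric, so assume that $|y|\le|x|$. Put $\rho_0=v_1\T v_2$, $z^2=(1-\rho_0^2)(1-x^2)$ and $\phi(x)=-d\log(1-x^2)\ge dx^2$. Where $\Gamma>0$, we have $y^2\le(1+\rho)/2$ and
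$$\log\Gamma=O(1/d)-\log z-\tfrac12\log(1-y^2)+\frac{d-4}2\log\frac{1-(y-\rho_0x)^2/z^2}{1-y^2}.$$
Since $(y-\rho_0x)^2/z^2\ge y^2-2\rho x^2$, we get $\log\Gamma\le C\rho(1+\phi(x))$. If $\rho\phi(x)\le1$, then $x^2\le\rho$ and $(y-\rho_0x)^2/z^2\le y^2+C\rho x^2$, so $\Gamma>0$ and $\log\Gamma\ge-C\rho(1+\phi(x))$. Otherwise, $1-\Gamma\le\rho\phi(x)$. In all cases, $|\Gamma-1|\le e^{C\rho(1+\phi(x)+\phi(y))}-1$. As $\E e^{\phi(v_1\T S)/4}\le C$, this gives $\|\Gamma-1\|_l\le C\rho l$ for $2\le l\le c/\rho$. Hence $\|\Gamma-1\|_{q/(q-1)}\le q-1$ if the constant in $q$ is large enough.

Let $g_i=h_i^{1/q}$, with mean $\bar g_i$. By H\"older's inequality,
$$\E[g_1(v_1\T S)g_2(v_2\T S)]\le\bar g_1\bar g_2+(q-1)\|g_1-\bar g_1\|_q\|g_2-\bar g_2\|_q .$$
For $1<q\le2$, one has $\bar g^2+(q-1)\|g-\bar g\|_q^2\le\|g\|_q^2$; see \cite[Theorem 1]{RX}. By Cauchy--Schwarz, the right-hand side is thus at most $\|g_1\|_q\|g_2\|_q=1$. For the last claim, the entropy inequality gives $\Ent h_1\ge(\Ent h_1+\Ent h_2)/q$.
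\end{proof}

\begin{proof}[Proof of Lemma~\ref{reg}]
Let $\theta=w\cos a_1+v_1\sin a_1$ and $w_2=w\cos a_2+v_2\sin a_2$, with $v_1,v_2\perp w$. Their angle $\gamma$ satisfies
$$\cos\gamma=\cos a_1\cos a_2+v_1\T v_2\sin a_1\sin a_2 .$$
Decompose $X\sim P_{\theta,f}$ into its latitude $y=w\T X$ and its sign $S\in\mathcal S^{p-2}$. Given $y$, the density of $S$ is a function of $v_1\T S$, and its entropy has mean $D(\sin^2a_1)$. Also, $w_2\T X$ is a function of $(y,v_2\T S)$. If $|v_1\T v_2|\le C\eps^{1/4}$, Lemma~\ref{hyp} and data processing give
$$\Ent f_\gamma\le\Ent f_{a_1}+\eta D(\sin^2a_1),\qquad\KL(f_\gamma\|K_{a_2}f_{a_1})\le\eta D(\sin^2a_1).$$
With $v_1\perp v_2$, the first inequality yields
\begin{equation}\label{mono}
D(\tau_2)\ge(1-\eta)D(\tau_1)\qquad(\tau_1\le\tau_2).
\end{equation}
With $a_1=a_2\le a$ and $\cos^2a_1=\cos a$, the second inequality and (\ref{mono}) yield (c).

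In (b), we may assume that $a,\beta\le\pi/2$. Let $a^*\le\pi/2$ satisfy $\sin^2a^*=\tau^*:=\tau+\tau'-\tau\tau'$. We have $Qf_a=\E f_\gamma$, where $\gamma$ is the angle to $\theta$ after one $Q$-step from a point at angle $a$. We claim that $|\gamma-a^*|\le\eps^{1/4}a^*$ outside an event of probability $2e^{-cp\sqrt\eps}\le(np)^{-2}$. For $K_\beta$, this follows from the cosine formula above with $v_2$ uniform. For $H_t$, the chord $2\sin(\gamma/2)$ is sub-Gaussian with variance factor $\tau'/(p-2)$, and its second moment is $2-2e^{-(p-1)t}\cos a=2-2\cos a^*+O(\tau'/p)$.

Now $\E\Ent f_\gamma-\Ent\E f_\gamma$ is the mutual information between $\gamma$ and an observation from $f_\gamma$. Condition on whether the exceptional event occurs, and use (c) off that event and the bound $B$ on it. We obtain
\begin{equation}\label{mix}
0\le\Ent f-\Ent Qf_a-\E D(\sin^2\gamma)\le\eta(D(\tau^*)+1/n).
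\end{equation}
Take $a=0$ and $Q=H_t$, and put $\lambda=1+C\eps^{1/4}$. Then (\ref{mono}) and (\ref{mix}) give
$$(1-\eta)D(\tau'/\lambda)\le\bar D(\tau')\le(1+\eta)D(\min(1,\lambda\tau'))+\eta/n .$$
Since $\bar D$ is concave and $D\le\bar D(1)$, (a) follows. Inserting (a) in (\ref{mix}) gives (b).
\end{proof}

The proof of Proposition~\ref{info} exchanges observations for Gaussian side information. This idea comes from the adaptive interpolation of \cite{BKMMZ}; see also \cite{RP} for increments in the sample size and \cite{Mou} for the Hamilton--Jacobi viewpoint. Here observations are exchanged in blocks, and errors are controlled relative to $D$. In this Appendix, $m=\lceil\eps^{1/3}n\rceil$. Linear estimation gives $\ms(k,r)\le p/(p+r)$. With (\ref{rd}), this shows that, for all $\tau$,
\begin{equation}\label{I0}
\frac{p-2}2\log\Big(1+\frac rp\Big)-\log p\le I(0,r)\le\frac p2\log\Big(1+\frac rp\Big)\le R(\tau)+\frac{r\tau}2 .
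\end{equation}

\begin{proof}[Proof of Proposition~\ref{info}(a)]
Let $l\le3n$ and $r'\le e^p$. Let $w$ be a unit vector parallel to $\mu_{l,r'}$, at angle $\gamma$ from $\theta$, so that $\E\sin^2\gamma\le\ms(l,r')$. Cut $(0,\pi/2]$ at the points $\frac\pi2(1-\eps^{1/4})^j$, and cut $[\pi/2,\pi)$ symmetrically. By (\ref{rd}), the index $j$ of the cell that contains $\gamma$ has mean at most $(np)^C$. The entropy of this cell is therefore at most $C\log(np)\le C\sqrt\eps\,p$.

Given the cell, predict $m$ new observations by the law $P_{\pm w,g}$, with $g$ from Lemma~\ref{reg}(c). The divergence per observation is $D(\sin^2\gamma)+\KL(f_\gamma\|g)$, after reflection if $\gamma>\pi/2$. By Lemma~\ref{reg}(a) and Jensen's inequality,
$$I(l+m,r')-I(l,r')\le m\tilde D(\ms(l,r'))+C\sqrt\eps\,p,\qquad\tilde D:=(1+\eta)\bar D .$$

Let $b$ be the left derivative of $\tilde D$ at $\tau$, so that $0\le b\tau\le\tilde D(\tau)$, and let $u=2mb$. By concavity and $\partial_rI=\ms/2$,
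$$I(l+m,r')-I(l,r'+u)\le m(\tilde D(\tau)-b\tau)+\frac u2\big(\ms(l,r')-\ms(l,r'+u)\big)+C\sqrt\eps\,p .$$
Put $J=\lceil\eps^{-1/8}\rceil$, $r_0=\eps^{1/16}p/\tau$ and $\bar I(l,r')=J^{-1}\sum_{0\le j<J}I(l,r'+ju)$. The middle term telescopes on averaging, so that, for $r'\ge r_0$,
$$\bar I(l+m,r')\le\bar I(l,r'+u)+m(\tilde D(\tau)-b\tau)+\eps^{1/16}mb\tau+C\sqrt\eps\,p .$$
We may round $k$ up to a multiple of $m$, at the cost $mD(\tau)\le\eta p$. Iterating $k/m$ times from $r'=r+r_0$ gives
$$I(k,r)\le I(0,r+r_0+2kb+Ju)+k(\tilde D(\tau)-b\tau)+\eta p .$$
Since $(r_0+Ju)\tau\le\eta p$, the result follows from (\ref{I0}) and Lemma~\ref{reg}(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{conc}]
(a) Let $\ell$ be a log-likelihood ratio, taken under the law in its numerator, with $\P[\ell>B+x]\le e^{-x}$ for $x\ge0$. We have $\ell^2\le(2+\ell_+)(\ell-1+e^{-\ell})$ and $\E e^{-\ell}\le1$. Splitting at $\ell=3B$ gives
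$$\E\ell^2\le C(B\,\E\ell+1/n).$$
The tail condition holds for $\ell=\log[f(\theta\T X)/f_\gamma(w\T X)]$, since a density is below $e^{-x}$ with probability at most $e^{-x}$ under its own law. For the same reason, it holds for $\ell=\imath(k,r)-\imath(k-1,r)$, whose denominator is the predictive density of $X_k$. In the latter case, $k\E\ell\le I(k,r)-I(0,r)\le I(k,0)\le p\,\eps^{-o(1)}$, by Proposition~\ref{info}(a).

By invariance, we may condition on $\theta$ when computing ${\rm Var}\,\imath(k,r)$. The variables $X_1,\dots,X_k,Y_r$ are then independent, and the gradient of $\imath(k,r)$ in $Y_r$ is $\theta-\mu_{k,r}$. The Efron--Stein and Gaussian Poincar\'e inequalities give ${\rm Var}\,\imath(k,r)\le k\E\ell^2+r\,\ms(k,r)\le\eps^{1-o(1)}p^2$.

(b) The difference $\imath(k,r+u)-\imath(k,r)$ is the log-ratio of the $N(u\theta,u{\rm I}_p)$ density to the predictive density, evaluated at $Y_{r+u}-Y_r=u\theta+\sqrt uZ$. With probability at least $1-1/p$, the predictive density is at least $1/p$ times the $N(u\hat\mu,u{\rm I}_p)$ density. In that case,
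$$\imath(k,r+u)-\imath(k,r)\le\frac u2|\theta-\hat\mu|^2+\sqrt u\,Z\T(\theta-\hat\mu)+\log p .$$
If moreover $|\theta-\hat\mu|^2\le(1-3\rho)\tau$, then either the left-hand side or the Gaussian term deviates from its mean by at least $\rho u\tau/3\ge\eps^{1/4}p/6$. By (a) and Chebyshev's inequality, this has probability at most $\eps^{1/2-o(1)}$. The last claim follows from $\E|\xi-1|=\E(\xi-1)+2\E(1-\xi)_+$, with $\xi=|\theta-\mu_{k,r}|^2/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{info}(b)]
Put $h=m/\nu\asymp\eps^{1/3}$, $\rho=\eps^{1/16}$, $x_j=(j+1)h$ and
$$\Delta_j=\min_{r\ge0}\{I(jm,r)-V(x_j,r)\}.$$
By (\ref{I0}), the minimum is attained and $\Delta_0\ge-\eta p$. We will show that
\begin{equation}\label{step}
\Delta_{j+1}\ge\Delta_j-\eta hp\qquad\text{whenever }x_{j+1}\le1-\rho .
\end{equation}
This suffices. Indeed, the largest $j$ with $jm\le k$ and $x_j\le1-\rho$ has $|x_j-x|\le2\rho$. By subadditivity of $z\mapsto z\log(1+r/z)$, we then have $|V(x_j,r)-V(x,r)|\le2\rho\Phi_\nu^*+\rho p\log(1+r/(2\rho p))\le\eta p$ for the values of $r$ in the statement.

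Let $l=jm$, and let $r$ now be a minimizer for $\Delta_{j+1}$. Put $\tau=t(x_{j+1},r)$ and $u=\rho(p_{x_{j+1}}+r)$, so that $u\tau\ge\rho^2p$. Minimality gives
\begin{equation}\label{touch}
I(l+m,r+u)-I(l+m,r)\ge(1-\rho)u\tau/2,\qquad\ms(l+m,r)\le\tau .
\end{equation}
The second inequality is the first-order condition if $r>0$, and is trivial if $r=0$, since then $\tau=1$. With $\tau'=t(x_j,r)\in[\tau,(1+h/\rho)\tau]$, we have
$$V(x_{j+1},r)-V(x_j,r)\le h(\Phi_\nu^*-R(\tau'))\le\min\{h\Phi^*_\nu,\,mD(\tau')\}.$$
By Lemma~\ref{reg}(a), (\ref{step}) will thus follow from
\begin{equation}\label{goal}
I(l+m,r)-I(l,r)\ge\min\{h\Phi_\nu^*,\,(1-\eta)mD(\tau)-\eta hp\}.
\end{equation}
With $r'=r+\rho u$, the left-hand side is the sum of the two nonnegative terms
$$I(l+m,r')-I(l,r')\qquad\text{and}\qquad\frac12\int_r^{r'}\big(\ms(l,z)-\ms(l+m,z)\big)dz .$$
If $\ms(l,r')\ge(1+\rho)\tau$, the second term is at least $\rho^4p/2\ge h\Phi_\nu^*$. So assume that $\ms(l,r')<(1+\rho)\tau$. We bound the first term.

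By (\ref{touch}), $I(l+m,r+u)-I(l+m,r')\ge(1-2\rho)u\tau/2$. By Lemma~\ref{conc}(b), every randomized estimator based on $\G_{l+m,r'}$ has squared error at least $(1-6\rho)\tau$ with probability $1-\eta$. The estimator $\mu=\mu_{l,r'}$ has mean squared error at most $(1+\rho)\tau$, so $\big||\theta-\mu|^2/\tau-1\big|\le\sqrt\rho$ with probability $1-\eta$. Let $z$ be any randomized unit vector based on $\G_{l+m,r'}$. Applying the same lower bound to $\mu\pm\rho^{1/4}\sqrt\tau z$ shows that
\begin{equation}\label{orth}
|z\T(\theta-\mu)|\le\eta\sqrt\tau\quad\text{with probability }1-\eta .
\end{equation}

Let $\theta_1=\theta$, and draw $\theta_2$ from the posterior given $\G_{l+m,r'}$. The two are exchangeable given $\G_{l+m,r'}$. Let $w$ be a unit vector parallel to $\mu$, and write $\theta_i=w\cos\gamma_i+v_i\sin\gamma_i$. Take $z=w$ and $z=v_2$ in (\ref{orth}). It follows that the symmetric event
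$$\Omega=\big\{|\sin^2\gamma_i-\tau|\le\eta\tau\text{ for }i=1,2,\ \ |v_1\T v_2|\le\eta\big\}$$
has probability $1-\eta$. Define
$$\Lambda_i=\sum_{a=l+1}^{l+m}\log\frac{f(\theta_i\T X_a)}{f_{\gamma_i}(w\T X_a)},\qquad\Xi=1_\Omega\Big(\frac{\Lambda_1+\Lambda_2}q-\Lambda_1\Big),$$
with $q=1+\eta$ from Lemma~\ref{hyp}.

Let $\rm Q$ be the joint law in which $\theta_2$ is instead drawn from the posterior given $\G_{l,r'}$. Then $\KL(\P\|{\rm Q})=I(l+m,r')-I(l,r')$. Under $\rm Q$, condition on $\G_{l,r'}$, on $\theta_1,\theta_2$ and on the new latitudes $w\T X_a$. The $m$ signs then have joint density $e^{\Lambda_1}$ relative to the uniform law. Lemma~\ref{hyp}, applied to each sign, gives $\E_{\rm Q}e^\Xi\le1$. By the entropy inequality, exchangeability, and Lemmas~\ref{reg}(a) and~\ref{conc}(a),
$$\KL(\P\|{\rm Q})\ge\Big(\frac2q-1\Big)\E[1_\Omega\Lambda_1]\ge(1-\eta)mD(\tau)-C\sqrt{BmD(\tau)+1}.$$
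The last term is at most $\eps^{1/3}mD(\tau)+C\eps^{2/3}p$, and $\eps^{2/3}p\le\eta hp$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dict}]
We match local moments, as is done for normal mixtures in \cite{GvdV}. The latitude law of an angular density $g\le e^B$ has mass at most $2n^{-3}$ outside $|t|\le\sqrt{8\eps}$. From latitude $t$, a $K_\beta$-step leads to a latitude with Lebesgue density
$$k(t,y)=\frac{c_p(1-\xi^2)_+^{(p-4)/2}}{\sin\beta\sqrt{1-t^2}},\qquad\xi=\xi(t,y)=\frac{y-t\cos\beta}{\sin\beta\sqrt{1-t^2}},$$
where $c_p$ is a normalizing constant. Cover $|t|\le\sqrt{8\eps}$ by $N\le C\sqrt{B\log n}/\sin\beta$ disjoint intervals of length $l=\sin\beta/\sqrt{p\log n}$. Let $t_0$ be the centre of one of them. For $t$ in this interval, the set of $y$ with $|\xi(t_0,y)|>5\sqrt{(\log n)/p}$ has $k(t,\cdot)$-mass at most $n^{-3}$. For all other $y$ and all complex $t$ with $|t-t_0|\le l$, we have $p|\xi(t,y)^2-\xi(t_0,y)^2|\le C$, hence $|k(t,y)|\le Ck(t_0,y)$.

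By Cauchy's estimates, the Taylor coefficients of $k(\cdot,y)$ in the variable $(t-t_0)/l$ are at most $Ck(t_0,y)$. On the interval, this variable is at most $1/2$ in absolute value, so truncation at degree $J=\lceil5\log n\rceil$ costs at most $Cn^{-3}k(t_0,y)$. Thus $K_\beta g$ is determined within $Cn^{-3}$ in $L^1$ by $N(J+1)$ numbers in $[-1,1]$, each known to precision $(n^3NJ)^{-1}$.

The class $\{K_\beta g:g\le e^B\}$ therefore contains an $n^{-2}$-net whose log-cardinality is at most $CNJ\log(np)\le\zeta p$, by (\ref{beta}). This class contains every $K_\gamma K_\beta f=K_\beta f_\gamma$. Mixing each element of the net with a fraction $n^{-2}$ of the uniform density gives $\N$.

For a single $f$, latitudes with angular densities $f_\gamma$ and $f_{\gamma'}$ can be coupled within distance $|\gamma-\gamma'|$. Also, $\int|\partial_tk(t,y)|\,dy\le Cp/\sin\beta$ for $|t|\le1/2$. A grid of $Cn^2p/\sin\beta\le e^{\zeta p}$ values of $\gamma$ thus provides the net.
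\end{proof}

\end{document}
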